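# Kantorovich-Rubinstein barycenters on randomly perturbed supports: A fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Kantorovich-Rubinstein barycenters of finitely supported measures converge at rate $N^{-1/2}$ in the sample size $N$, but the constant is defined through the vertices of a large linear program. We ask which rate holds with a moderate constant when the $n$ atoms are in random position. For quadratic cost the answer is $N^{-1/4}$. We prove this rate in total variation for any number $J\geq 3$ of measures in any dimension. The constant is polynomial in $n$ if each atom interacts with boundedly many others and the perturbation is comparable to the mass penalty. It is quasi-polynomial in general, which covers Wasserstein barycenters. Already for three measures in the plane, no estimator attains a better exponent with a subexponential constant. The exponent becomes $1/2$ if the masses are perturbed as well, and $0$ if they may depend on the perturbed positions.

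## 1 Introduction

Optimal transport barycenters (Agueh and Carlier, 2011) average images and point clouds in a way that respects their geometry. The Kantorovich-Rubinstein (KR) barycenter of Heinemann, Klatt and Munk (2023) extends this notion to measures of unequal total mass. Its penalty parameter $C$ limits the distance over which mass is moved.

In applications the measures are observed through samples, or are resampled to save computing time. Hundrieser, Heinemann, Klatt, Struleva and Munk (2022), henceforth [HHKSM], quantify the resulting error on finite spaces. For transport plans they obtain a stability constant that is linear in the number of atoms. For barycenters they obtain the parametric rate with a constant $1/V_P$, where $V_P$ measures how close the suboptimal vertices of a linear program come to being optimal. They give no lower bound on $V_P$, so their result does not say how many samples suffice.

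Near ties between vertices look like a coincidence. One may therefore expect that a slight random displacement of the atoms yields the parametric rate with a moderate constant. We show that it yields a moderate constant, but only for a slower rate.

### 1.1 Kantorovich-Rubinstein Distance and Barycenter

All measures are non-negative and finitely supported in $\mathbb R^D$. Write $\mathbb M$ for the total mass and $\mathrm{TV}(\mu,\nu)=\sum_y|\mu(y)-\nu(y)|$. The $(2,C)$-KR distance is the metric given by
$$
\mathrm{KR}_{2,C}^2(\mu,\nu)=\min_{\gamma}\ \sum_{y,y'}|y-y'|^2\gamma(y,y')+C^2\Big(\frac{\mathbb M(\mu)+\mathbb M(\nu)}2-\mathbb M(\gamma)\Big),
$$
where $\gamma\geq0$ has marginals dominated by $\mu$ and $\nu$. It satisfies $\mathrm{KR}_{2,C}^2\le \frac{C^2}{2}\mathrm{TV}$. A *barycenter* of $\mu^1,\dots,\mu^J$ is a minimizer of $F(\beta)=\frac1J\sum_i\mathrm{KR}_{2,C}^2(\mu^i,\beta)$.

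Throughout, $J\ge3$ and $V=V_1\sqcup\dots\sqcup V_J$ is a set of $n$ *atoms*, with each $V_i$ non-empty. An atom $x\in V_i$ has *color* $i$, position $X_x$ and mass $b_x\geq 0$, and $\mu^i=\sum_{x\in V_i}b_x\delta_{X_x}$. In the *multinomial model* the total masses are known, and $N$ independent points are drawn from each normalized $\mu^i$. The rescaled frequencies are denoted by $\hat b_N$.

### 1.2 On the Stability of Barycenters

The closest results are the bounds involving $V_P$ in [HHKSM] and, for the balanced case, in Heinemann, Munk and Zemel (2022). General sensitivity estimates for linear programs, based on Cramer's rule, only give constants exponential in $n$. The Hölder estimates of Carlier, Delalande and Mérigot (2024) and Han and Zhu (2026) require a marginal with a density. Portales, Pauwels and Cazelles (2025) bound the error in the objective rather than in the minimizer.

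Our point of view is that of smoothed analysis (Spielman and Teng, 2004). Its standard tools perturb the constraint matrix (Dunagan, Spielman and Teng, 2011), or use independent coefficients and integral solutions (Beier and Vöcking, 2006). Here the matrix is fixed and the vertices are fractional. Moreover, up to $n^J$ cost coefficients depend on only $nD$ random numbers. We are not aware of an earlier subexponential sample bound for the barycenter itself in this setting.

### 1.3 Contributions: Perturbation Model and Deviation Bounds

Fix nominal positions $X_x^0\in\mathbb R^D$ and a noise level $0<\sigma\le C$.

**Assumption (P).** The $nD$ coordinates of the positions are independent, and $|X_x-X^0_x|\le C$ for all $x$. The first coordinate $\xi_x$ of each $X_x$ has a density bounded by $1/\sigma$.

A *cluster* is a non-empty set of atoms of distinct colors. It is *admissible* if its nominal positions are pairwise within distance $4C$. Let $\Delta$ be the largest number of admissible clusters containing one atom, and put
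$$
\Gamma=J\Delta C/\sigma\ \geq 3 .
$$
Our constants are of order $n^{O(\log\Gamma)}$. Since $\Delta\le n^{J-1}$, they are at most quasi-polynomial in $n$ and $C/\sigma$ for fixed $J$. They are polynomial in $n$ when $\Gamma$ is bounded. This is the case for a fixed number of images when $C$ is a fixed number of pixels and $\sigma$ is a fixed fraction of a pixel.

The rate depends on how the masses relate to the positions.

- **(A)** For arbitrary fixed masses, the empirical barycenter converges at rate $n^{O(\log\Gamma)}N^{-1/4}$ (Theorem 2.5 and Corollary 2.7). No estimator improves the exponent with a subexponential constant (Theorem 3.1(i)).
- **(B)** If the masses are also randomly perturbed, the rate improves to $N^{-1/2}$ with a similar constant (Theorem 2.6).
- **(C)** If the masses may depend on the positions, no positive exponent is possible with a subexponential constant (Theorem 3.1(ii)).

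Statement (A) is the main result. The letter $\kappa$ denotes a universal constant whose value may change between occurrences.

## 2 Empirical Barycenters on Perturbed Supports

In this section we derive stability bounds with respect to the masses and deduce the sampling bounds. Omitted proofs are in Appendix A.

### 2.1 A Linear Program over Clusters

Let $y_t$ be the mean position of the atoms of a cluster $t$, and define
$$
c_t=\sum_{x\in t}|X_x-y_t|^2+(J-|t|)\frac{C^2}2\quad\text{if }|t|\ge2,\qquad c_t=\frac{C^2}2\quad\text{if }|t|=1 .
$$
Let $A$ be the matrix whose columns are the indicator vectors $\mathbf 1_t\in\mathbb R^V$. A *plan* for $b$ is an element of $\mathcal P(b)=\{\pi\ge0:A\pi=b\}$. It is *optimal* if it minimizes $c\cdot\pi$, and its *excess* is $c\cdot\pi$ minus the minimum. The next lemma is a version of the multi-marginal formulation of Heinemann, Klatt and Munk (2023).

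**Lemma 2.1.** *The barycenters are exactly the measures $\beta_\pi=\sum_{|t|\ge2}\pi_t\delta_{y_t}$ with $\pi$ optimal. Under (P), optimal plans use only admissible clusters.*

From now on $A$ and all plans are restricted to the admissible clusters. These form a deterministic set with at most $n\Delta$ elements.

**Remark 2.2.** Suppose that the total masses agree, that the positions have diameter at most $R$, and that $C^2>2JR^2$. Incomplete clusters of total weight $\varepsilon$ cost at least $\varepsilon C^2/2$. They cover the same mass, at most $\varepsilon$, in each color, and complete clusters cover this mass at cost at most $\varepsilon JR^2$. Hence optimal plans use only complete clusters, and the KR barycenters are the Wasserstein barycenters.

### 2.2 Stability Bounds

Let $\bar\xi_t$ be the first coordinate of $y_t$. For a vector $v$ indexed by clusters, put
$$
G_v=A\,\mathrm{diag}(v_t/|t|)\,A^{\top},\qquad\text{so that}\qquad (G_v\xi)_x=\sum_{t\ni x}v_t\bar\xi_t .
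$$
We call $G_v\xi$ the *moments* of $v$. They appear in the derivative of the cost,
$$
\frac{\partial (c\cdot v)}{\partial\xi_x}=2\sum_{t\ni x}v_t(\xi_x-\bar\xi_t)=2\xi_x(Av)_x-2(G_v\xi)_x. \tag{1}
$$

The first ingredient is a quantitative form of generic quadratic growth (compare Drusvyatskiy and Lewis, 2011).

**Lemma 2.3 (Moments of nearly optimal plans).** *Assume (P) with $C=1$. Fix $b\in[0,1]^V$ and $\delta\in(0,1)$, and let $\Lambda=216\,n/(\sigma\delta)$. With probability at least $1-\delta$, every optimal $\pi^\star\in\mathcal P(b)$ and every $\pi\in\mathcal P(b)$ with excess $\varepsilon$ satisfy*
$$
\|G_{\pi-\pi^\star}\xi\|_\infty\le\sqrt{\Lambda\varepsilon}.
$$

The $n$ moments are far too few to determine a plan. They do, however, detect every *circuit*, that is, every non-zero vector in $\ker A$ with inclusion-minimal support. This is the main step.

**Lemma 2.4 (Moments detect circuits).** *Assume (P) with $C=1$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every circuit $v$ satisfies*
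$$
\|v\|_\infty\le L\,\|G_v\xi\|_\infty,\qquad L=\delta^{-2}n^{\kappa\log\Gamma}.
$$

The entries of a circuit may spread over many scales, which defeats a direct union bound. We truncate and round the circuit at a scale where its support grows slowly. Rounding followed by small-ball estimates is familiar from random matrix theory (Rudelson and Vershynin, 2008). Here the integrality of $A$ controls both the number of rounded vectors and their small-ball probabilities.

**Theorem 2.5 (Stability bound for fixed masses).** *Assume (P). Almost surely, every mass vector $b'\geq0$ has a unique optimal plan $\pi(b')$ and a unique barycenter $\beta(b')$. Fix $b\in[0,1]^V$ and $\delta\in(0,1)$, and let $K=\delta^{-3}n^{\kappa\log\Gamma}$. With probability at least $1-\delta$, all $b'\ge0$ satisfy*
$$
\mathrm{TV}\big(\beta(b'),\beta(b)\big)\le\|\pi(b')-\pi(b)\|_1\le K\big(\sqrt h+h\big),\qquad h=\|b'-b\|_1. \tag{2}
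$$

*Proof.* Rescaling space changes neither $\Gamma$ nor the optimal plans, so let $C=1$. We use conformal decomposition (Rockafellar, 1969): every $w\in\ker A$ is a sum of at most $|\mathrm{supp}\,w|$ circuits whose non-zero entries have the same signs as the corresponding entries of $w$.

*Step 1. Uniqueness.* Lemma 2.4 implies $G_v\ne0$ for every circuit $v$. By (1), $c\cdot v$ is then a non-constant polynomial in $\xi$, so almost surely no circuit has cost zero.

Let $\pi^\star$ be optimal for some masses, and let $\pi$ be a plan for the same masses with excess $\varepsilon$. Decompose $\pi-\pi^\star=\sum_i v^i$ conformally. Each $\pi^\star+v^i$ is again a plan, so $c\cdot v^i\ge0$. These numbers sum to $\varepsilon$. In particular, $\varepsilon=0$ forces $\pi=\pi^\star$.

*Step 2. Quadratic growth.* Work on the events of Lemmas 2.3 and 2.4, applied with $\delta/2$, and take $\pi^\star=\pi(b)$. Each $\pi^\star+v^i$ has excess at most $\varepsilon$, whence $\|v^i\|_\infty\le L\sqrt{\Lambda\varepsilon}$. There are at most $n\Delta$ summands, each with at most $n+1$ non-zero entries. Therefore
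$$
\|\pi-\pi(b)\|_1\le n\Delta(n+1)L\sqrt{\Lambda\varepsilon}. \tag{3}
$$

*Step 3. Change of masses.* Starting from $\pi(b')$, decrease weights until no atom $x$ carries more than $b_x$. This removes total weight at most $\sum_x(b'_x-b_x)_+$. Then fill the deficits with singletons, which adds weight at most $(J-1)h$. The result is a plan $\pi\in\mathcal P(b)$ with
$$
\|\pi-\pi(b')\|_1\le Jh,\qquad c\cdot\pi\le c\cdot\pi(b')+Jh/2 .
$$
Exchanging $b$ and $b'$ gives $c\cdot\pi(b')\le c\cdot\pi(b)+Jh/2$. So $\pi$ has excess at most $Jh$. Now (3) yields (2), because $J$, $\Delta$ and $1/\sigma$ are at most $\Gamma\le n^{\log\Gamma}$. ∎

Random masses keep the positive weights of the optimal plan away from zero, in analogy with the gap estimates of Beier and Vöcking (2006). This removes the square root.

**Theorem 2.6 (Stability bound for perturbed masses).** *Assume (P). Let the masses $b_x$ be independent of each other and of the positions, each uniform on a subinterval of $[0,1]$ of length $\varsigma$. With probability at least $1-2\delta$, all $b'\ge0$ satisfy*
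$$
\mathrm{TV}\big(\beta(b'),\beta(b)\big)\le K'\|b'-b\|_1,\qquad K'=\frac{4Jn\Delta K^2}{\delta\varsigma}.
$$

### 2.3 Deviation Bounds

Below, $\mathbb E$ refers to the sample only, given the positions and masses.

**Corollary 2.7 (Expected deviation of empirical barycenters).** *On the event of Theorem 2.5, for all $N\geq 1$,*
$$
\frac{2}{C^2}\,\mathbb E\,\mathrm{KR}^2_{2,C}\big(\beta(\hat b_N),\beta(b)\big)\le\mathbb E\,\mathrm{TV}\big(\beta(\hat b_N),\beta(b)\big)\le 2n^{3/2}K\,N^{-1/4}.
$$
*On the event of Theorem 2.6, the right-hand side can be replaced by $n^{3/2}K'N^{-1/2}$.*

*Proof.* Each entry of $\hat b_N$ is unbiased with variance at most $n/N$, so $\mathbb E\|\hat b_N-b\|_1\le n^{3/2}N^{-1/2}$. Apply the two theorems and Jensen's inequality. ∎

Both theorems hold for all $b'$ at once. They therefore apply in the same way to the Bernoulli and Poisson models of [HHKSM].

## 3 Rate Optimality

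For two mass vectors $b^+,b^-$ define the two-point risk
$$
R_N(b^+,b^-)=\inf_{\tilde\beta}\ \max_{\pm}\ \mathbb E_{b^\pm}\,\mathrm{KR}_{2,C}^2\big(\tilde\beta,\beta(b^\pm)\big).
$$
The infimum runs over all estimators in the multinomial model. They may use the positions and both candidates $b^\pm$.

**Theorem 3.1 (Lower bounds on perturbed supports).** *For every sufficiently large $k$ there is a nominal configuration with $J=3$, $D=2$ and $n\le\kappa k$ that has the following property. Let $C\ge2$ and $0<\sigma\le k^{-4}$, and displace the atoms by independent uniform vectors in $[-\sigma/2,\sigma/2]^2$. Then there is an event $\mathcal E$ of probability at least $1-\kappa/k$ for which the following hold.*

*(i) There are deterministic $b^\pm$ such that, on $\mathcal E$, $R_N(b^+,b^-)\ge 2^{-k}/\kappa$ for all $N\le16^k$.*

*(ii) On $\mathcal E$ there are $b^\pm$, depending on the positions, such that $R_N(b^+,b^-)\ge1/\kappa$ for all $N\le4^k$.*

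*In both cases $b^+$ and $b^-$ each describe three probability measures.*

Take $C=2$, $\sigma=k^{-4}$ and $N=16^k$. Then $n=O(\log N)$ and $\Gamma=k^{O(1)}$, so $K=N^{o(1)}$ for fixed $\delta$. Corollary 2.7 and part (i) give, with probability at least $1-2\delta-\kappa/k$,
$$
R_N(b^+,b^-)=N^{-1/4+o(1)}.
$$
Thus no bound of the form $e^{o(n)}N^{-\alpha}$ with $\alpha>1/4$ holds at inverse polynomial noise levels. This is compatible with the parametric rate for each fixed instance. It shows that the constant in that rate can be exponential in $n$ for most perturbations of the atoms.

The proof is in Appendix B. We realize the constraints $|a_j|\le 2a_{j-1}+4^{j-k}/2$ inside a barycenter problem. For most perturbations all of them are tight. A change of order $4^{-k}$ in $a_0$ then moves $a_k$ by order $2^{-k}$, which is its square root.

Such folded constraints go back to Klee and Minty (1972). The scaling is that of the polygonal approximations of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Encoding constraints by cheapest triangles in the plane follows the idea of Spieksma and Woeginger (1996) and Borgwardt and Patterson (2021).

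**Remark 3.2.** We comment on the scope of these results.

1. By Remark 2.2, Theorem 3.1 covers Wasserstein barycenters. It extends to every $J>3$, with constants depending on $J$, if we add $J-3$ unit Dirac measures and take $C$ as in Remark 2.2. The cost of a complete cluster is then $3/J$ times the cost of its triple, plus terms that depend on at most one atom of the triple. So the optimal plan is unchanged, and the barycenter undergoes a homothety of ratio $3/J$.
2. The proofs use the quadratic cost, and the universal constants are not optimized. We do not know whether $K$ can be made polynomial in $n$ and $\Gamma$ jointly.

## Appendix A. Proofs of the Stability Bounds

### A.1 Proof of Lemma 2.1

Given $\beta$, choose optimal sub-couplings between each $\mu^i$ and $\beta$. At each point $y$, let $f_x(y)$ be the fraction of $\beta(y)$ matched to the atom $x$. Let $f_i(y)=1-\sum_{x\in V_i}f_x(y)$ be the fraction unmatched in color $i$. For $t$ a cluster or the empty set, put
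$$
\beta_t=\prod_{x\in t}f_x\prod_{i:\,t\cap V_i=\emptyset}f_i\cdot\beta .
$$
Then $\sum_t\beta_t=\beta$ and $\sum_{t\ni x}\beta_t=f_x\beta$. Hence
$$
JF(\beta)=\sum_{t,y}\Big(\sum_{x\in t}|X_x-y|^2+(J-|t|)\frac{C^2}2\Big)\beta_t(y)+\frac{C^2}2\sum_x\Big(b_x-\sum_{t\ni x}\mathbb M(\beta_t)\Big).
$$
Set $\pi_t=\mathbb M(\beta_t)$ for $|t|\ge2$, and complete $\pi$ to a plan with singletons. Then $JF(\beta)\ge c\cdot\pi$. Since $J\ge3$, equality forces $\beta_t=0$ for $|t|\le1$ and $\beta_t=\pi_t\delta_{y_t}$ otherwise. Conversely, every plan satisfies $JF(\beta_\pi)\le c\cdot\pi$. This proves the first claim.

If $x\in t$ and $|X_x-y_t|>C$, then $c_{t\setminus\{x\}}+c_{\{x\}}<c_t$. So the positions in a cluster used by an optimal plan are pairwise within $2C$, and the nominal positions are within $4C$. ∎

### A.2 Proof of Lemma 2.3

Fix $x$ and condition on all coordinates except $u=\xi_x$. Let $\xi_x^0$ be its nominal value and $I=[\xi^0_x-2,\xi^0_x+2]$. For $\pi\in\mathcal P(b)$ write $q_\pi(u)=c\cdot\pi$, and let $\Phi=\min_\pi q_\pi$.

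By (1), admissibility and $b_x\le1$, each $q_\pi$ is a quadratic with $0\le q_\pi''\le2$, and $|q'_\pi|\le14$ on $I$. Thus $\psi(u)=u^2-\Phi(u)$ is convex, and the measure $\psi''$ gives $I$ mass at most $8+28=36$.

Call $u\in[\xi^0_x-1,\xi^0_x+1]$ *good* if $\psi''([u-r,u+r])\le\Lambda r$ for all $0<r\le1$. By the Hardy-Littlewood maximal inequality, the remaining points have Lebesgue measure at most $216/\Lambda$. So $\xi_x$ is good with probability at least $1-\delta/n$.

At a good point $\Phi$ is differentiable. For $|r|\le1$ and $\pi$ with excess $\varepsilon$,
$$
\Phi(u)+\Phi'(u)r+r^2-\Lambda r^2\le\Phi(u+r)\le q_\pi(u+r)\le\Phi(u)+\varepsilon+q'_\pi(u)r+r^2 .
$$
Optimizing over $r$ gives $|q_\pi'(u)-\Phi'(u)|\le2\sqrt{\Lambda\varepsilon}$ when $\varepsilon\le\Lambda$. For $\varepsilon>\Lambda$ the same bound holds because its left-hand side is at most $28$. In particular $q'_{\pi^\star}(u)=\Phi'(u)$. By (1), $|(G_{\pi-\pi^\star}\xi)_x|\le\sqrt{\Lambda\varepsilon}$. A union bound over $x$ finishes the proof. ∎

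### A.3 Proof of Lemma 2.4

Call a set of clusters *independent* if the corresponding columns of $A$ are linearly independent. Two clusters are *adjacent* if they share an atom. This graph has degrees below $J\Delta\le\Gamma$. By the standard count of connected subgraphs, it has at most $n\Delta(e\Gamma)^s$ connected subsets of size $s$.

The support of a circuit is connected, has at least three elements, and determines the circuit up to a factor. All its proper subsets are independent. Put
$$
W=\lceil6\Gamma\rceil^6,\qquad H=\lceil 2n\Delta/\delta\rceil,\qquad q=\lceil\log_2(n+1)\rceil .
$$

*Step 1. A small-ball estimate.* Let $z$ be a fixed vector with independent support $S$ of size $s$. Choose a set $U$ of $s$ atoms such that the submatrix $B$ of $A$ with rows $U$ and columns $S$ is non-singular. The principal submatrix of $G_z$ on $U$ is $B\,\mathrm{diag}(z_t/|t|)B^\top$. As $\det B$ is a non-zero integer, this submatrix has determinant at least $J^{-s}\prod_{t\in S}|z_t|$ in modulus. Conditioning on $\xi$ outside $U$, we obtain for every fixed axis-parallel cube $Q\subset\mathbb R^V$ of side $r$
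$$
\mathbb P(G_z\xi\in Q)\le\frac{(rJ/\sigma)^s}{\prod_{t\in S}|z_t|}. \tag{4}
$$

*Step 2. Circuits at their smallest scale.* We claim that, with probability at least $1-\delta/2$, every circuit satisfies
$$
\|G_v\xi\|_\infty>\frac{1}{HW}\min_{t\in\mathrm{supp}\,v}|v_t|. \tag{5}
$$
Let the support have size $s$, and normalize the minimum to $|v_{t_0}|=1$. Let $z$ be $v$ with the entry $t_0$ set to zero. Then
$$
G_v\xi=G_z\xi\pm\bar\xi_{t_0}\mathbf 1_{t_0},
$$
and $\bar\xi_{t_0}$ lies in a fixed interval of length $2$.

Put $\epsilon=1/(HW)$. If (5) fails, then $G_z\xi$ lies in one of at most $2/\epsilon$ fixed cubes of side $4\epsilon$. By (4) and $s\ge3$, this has probability at most
$$
\frac2\epsilon(4\epsilon\Gamma)^{s-1}\le(4\Gamma)^s\epsilon^{s-2}\le H^{-1}(4\Gamma W^{-1/3})^s .
$$
The sum over all supports is at most $n\Delta H^{-1}\sum_{s\ge1}(4e\Gamma^2W^{-1/3})^s\le\delta/2$.

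*Step 3. Integer vectors close to the kernel.* Call an integer vector $z$ a *test vector* if its support $S$ is non-empty, connected and independent, and
$$
\|Az\|_\infty\le\Delta,\qquad \prod_{t\in S}|z_t|\ge HW^{|S|/2}.
$$
We claim that, with probability at least $1-\delta/2$, every test vector has an atom $x$ with
$$
\Big|\sum_{t\ni x}z_t(\bar\xi_t-\xi^0_x)\Big|>6\Delta. \tag{6}
$$
Given $S$ of size $s$, a test vector is determined by the integer vector $Bz$, with $B$ as in Step 1. So there are at most $(3\Delta)^s$ of them. If (6) fails for all $x$, then $G_z\xi$ lies in a fixed cube of side $12\Delta$. By (4), this has probability at most $H^{-1}(12\Gamma W^{-1/2})^s$. The sum over all test vectors is at most $n\Delta H^{-1}\sum_{s\ge1}(36e\Gamma^3W^{-1/2})^s\le\delta/2$.

*Step 4. Choice of a scale.* Suppose both claims hold. Let $v$ be a circuit, normalized by $\|v\|_\infty=|v_{t_*}|=H$. For $0\le j\le q$, let $T_j$ be the connected component of $t_*$ in $\{t:|v_t|\ge W^{-j}\}$. If $T_q$ is the whole support, then (5) gives $\|G_v\xi\|_\infty\ge H^{-1}W^{-q-1}$.

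Otherwise $T_0\subset\dots\subset T_q$ are independent, and $|T_q|\le n<2^q$. So $|T_{j+1}|\le2|T_j|$ for some $j<q$. Define $z$ on $S=T_{j+1}$ by rounding $W^{j+1}v$ towards zero, and set $z=0$ elsewhere. Then $|z_t|\ge1$ on $S$, $|z_t|\ge W$ on $T_j$, and $|z_{t_*}|\ge HW$. Hence $\prod_{t\in S}|z_t|\ge HW^{|S|/2}$.

Let $x$ be an atom of some cluster in $S$. A cluster containing $x$ either belongs to $S$, or is adjacent to $S$ and thus below the threshold $W^{-j-1}$. In both cases $|z_t-W^{j+1}v_t|<1$. Since $Av=0$, it follows that $|(Az)_x|\le\Delta$. At all other atoms $Az$ vanishes, so $z$ is a test vector.

Take $x$ as in (6), which necessarily belongs to a cluster in $S$. We have $|\bar\xi_t-\xi_x^0|\le5$ for $t\ni x$. Therefore
$$
W^{j+1}|(G_v\xi)_x|=\Big|\sum_{t\ni x}W^{j+1}v_t(\bar\xi_t-\xi_x^0)\Big|>6\Delta-5\Delta\ge1 .
$$
In either case $\|v\|_\infty\le H^2W^{q+1}\|G_v\xi\|_\infty$. Finally, $H^2W^{q+1}\le\delta^{-2}n^{\kappa\log\Gamma}$. ∎

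### A.4 Proof of Theorem 2.6

Condition on positions for which all optimal plans are unique. By complementary slackness, any non-negative vector supported within the support of an optimal plan is optimal for its own masses.

*Step 1. No small weights.* Let $\epsilon=\delta\varsigma/(Jn\Delta)$ and fix a cluster $t$. If $\pi_t(b)>0$, then $\pi_t(b+r\mathbf 1_t)=\pi_t(b)+r$ for all $r\ge0$. So every line in direction $\mathbf 1_t$ meets $\{b:0<\pi_t(b)\le\epsilon\}$ in a set of parameter length at most $\epsilon$.

Condition on the masses outside $t$. The remaining masses are uniform on a cube, and the lines enter this cube through $|t|$ faces of area $\varsigma^{|t|-1}$. Hence $\mathbb P(0<\pi_t(b)\le\epsilon)\le J\epsilon/\varsigma$. By a union bound and Theorem 2.5, with probability at least $1-2\delta$ all positive weights of $\pi(b)$ exceed $\epsilon$ and (2) holds.

*Step 2. The optimal basis.* Almost surely $b$ is not in the span of fewer than $n$ columns. The support of the vertex $\pi(b)$ therefore defines an invertible $n\times n$ submatrix $B$ of $A$.

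Let $w$ be supported on these columns, with $\|w\|_1=\epsilon$. Then $\pi(b+Bw)=\pi(b)+w$ and $\|Bw\|_1\le J\epsilon\le1$. So (2) gives $\epsilon\le2K\|Bw\|_1^{1/2}$, which means $\|B^{-1}\|_{1\to1}\le4K^2/\epsilon=K'$.

Let $h=\|b'-b\|_1$. If $h\le\epsilon/K'$, then $\pi(b')-\pi(b)=B^{-1}(b'-b)$, which has norm at most $K'h$. If $h>\epsilon/K'$, then $K(\sqrt h+h)\le Kh(2K/\epsilon+1)\le K'h$. ∎

## Appendix B. Proof of the Lower Bounds

All implied constants are universal, and $k$ is large. For $J=3$, the cost of a triple is one third of the sum of its three squared side lengths.

### B.1 The Configuration

Tile the plane by square *cells* of side $2$ with corners in $2\mathbb Z^2$. We label each cell by an $\mathbb R^2$-valued linear function of $\mathbf a=(a_0,\dots,a_k)$. Place $k$ blocks of $3\times5$ cells side by side, numbered from left to right. With $w=2a_{j-1}$ and $a=a_j$, the labels in block $j$ are
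$$
\begin{array}{|c|c|c|c|c|}\hline
(w,w)&(0,w)&(0,-a)&(0,-a)&0\\\hline
(w,0)&0&(a,0)&(a,-a)&(2a,0)\\\hline
(w,0)&(w,0)&(a,0)&(a,0)&0\\\hline
\end{array}
$$
All other cells have label $0$.

An *edge* is a side separating two cells whose labels differ as functions. It is assigned to the first block that it borders. Orient the edges. For each edge $e$, the left label minus the right label equals a linear form $\phi_e(\mathbf a)$ times $(1,0)$, $(0,1)$ or $(1,1)$. We call $e$ *red*, *blue* or *purple*, respectively. In block $j$, the form $\pm\phi_e$ is one of $w$, $a$, $2a$, $w+a$ and $w-a$.

We name some edges and orient them so that their forms are as stated.

- The edge $g_0$ is the lower side of the lower left cell of block $1$. Its form is $2a_0$.
- The edges $g_j^+$ and $g_j^-$ separate the second and third cells of block $j$, in the top and bottom row respectively. Their forms are $2a_{j-1}\pm a_j$.
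- The purple edge $e_j$ separates the last two cells in the middle row of block $j$. Its form is $a_j$.

Let $E_2$ consist of the red and purple edges, and $E_3$ of the blue and purple edges. Differences of labels sum to zero around each corner. Hence the flow $\phi(\mathbf a)$ is divergence-free on $E_2$ and on $E_3$. The converse holds in a stable form.

**Lemma B.1.** *Let $f$ be a function on the edges whose divergences on $E_2$ and on $E_3$ have $\ell^1$-norm at most $2\varepsilon$. Then $\|f-\phi(\mathbf a)\|_\infty\le\kappa\varepsilon$ for some $\mathbf a$.*

*Proof.* Decompose $f|_{E_i}$ into cycles and paths, and discard the paths. This leaves a divergence-free flow within $\varepsilon$ of $f$ on $E_i$. By planarity, the two resulting flows are the left-minus-right differences of functions $P$ and $Q$ on the cells that vanish on the outer face.

Both functions are constant across sides that are not edges. Moreover, $Q$ is constant across red edges, $P$ is constant across blue edges, and $P-Q$ changes by at most $2\varepsilon$ across purple edges. So the value of $(P,Q)$ on a face is determined, up to $O(\varepsilon)$, by two neighbors across edges of different colors.

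The faces labelled $(w,0)$ and $(a,0)$ border the outer face along red edges, so $Q=0$ there. Define $a_j$ as the value of $P$ on the face $(a,0)$ of block $j$, and $2a_0$ as its value on the face $(w,0)$ of block $1$. The other faces are determined in the following order, one row at a time in all blocks.

| Face | First neighbor | Second neighbor |
|---|---|---|
| $(0,-a)$ | outer face, blue | $(a,0)$, purple |
| $(a,-a)$ | $(a,0)$, blue | $(0,-a)$, red |
| $(2a,0)$, which is the face $(w,0)$ of the next block | outer face, red | $(a,-a)$, purple |
| $(w,w)$ | $(w,0)$, blue | outer face, purple |
| $(0,w)$ | outer face, blue | $(w,w)$, red |
| inner $0$ | $(0,w)$, blue | $(w,0)$, red |

Thus $(P,Q)$ agrees with the labels up to $O(\varepsilon)$ everywhere, and the claim follows. ∎

**Atoms.** Put an atom of color $1$ at the midpoint of every edge. For $i=2,3$, put one atom of color $i$ at every corner incident to $E_i$, and one at the midpoint of every edge not in $E_i$. These $O(k)$ atoms lie in $\mathbb Z^2$. Now let $\lambda=k^{-2}$. Shift the atom of color $1$ on $e_j$ towards the head of $e_j$, by $3\lambda/8$ if $j<k$ and by $\lambda/8$ if $j=k$. This is the nominal configuration.

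Each edge $e$ has two *edge triples*. The triple $t(e)$ consists of the atoms at the midpoint of $e$, together with the atom of color $i$ at its tail for each $i$ with $e\in E_i$. The triple $t'(e)$ is defined in the same way with the head.

**Masses.** Given bounds $l_e\le u_e$, each atom at the midpoint of $e$ receives mass $u_e-l_e$. The atom of color $i$ at a corner receives mass $\sum u_e-\sum l_e$, where the sums run over the edges of $E_i$ that enter and leave the corner, respectively.

Call $\mathbf a$ *feasible* if $l_e\le\phi_e(\mathbf a)\le u_e$ for all $e$. Since $\phi(\mathbf a)$ is divergence-free, the weights
$$
\pi^{\mathbf a}_{t(e)}=\phi_e(\mathbf a)-l_e,\qquad\pi^{\mathbf a}_{t'(e)}=u_e-\phi_e(\mathbf a)
$$
then form a plan for these masses. In particular, the masses are non-negative, and every color has total mass $M=\sum_e(u_e-l_e)$.

### B.2 The Perturbed Costs

Define a potential $\eta$ on the atoms. It equals $2/3$ on atoms of color $1$ at purple edges, and $1/2$ on the other atoms of color $1$. It equals $1/6$ on atoms of colors $2$ and $3$ at midpoints, and $0$ at corners. On each $\mathcal P(b)$, the reduced costs $\bar c_t=c_t-\sum_{x\in t}\eta_x$ define the same objective up to a constant.

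First consider the lattice positions. No point carries all three colors, and every cluster has potential at most $1$. There are three cases.

- A triple on two neighboring lattice points costs $2/3$. It is either an edge triple, with potential $2/3$, or it has potential $1/2$.
- Every other triple costs at least $4/3$.
- Every smaller cluster costs at least $C^2/2\ge2$.

The shifts and the random displacement move each atom by $O(\lambda)$. Therefore
$$
\bar c_t=O(\lambda)\ \text{ for edge triples},\qquad \bar c_t\ge1/7\ \text{ for all other clusters}. \tag{7}
$$

Put $\chi_e=c_{t(e)}-c_{t'(e)}$, and define $\gamma_0,\dots,\gamma_k$ by $\sum_e\chi_e\phi_e(\mathbf a)=\lambda\sum_j\gamma_ja_j$. Shifting the midpoint atom of a purple edge by $d$ towards the head raises $\chi_e$ by $8d/3$. So, with $\epsilon=\sigma/\lambda\le k^{-2}$ and a fixed constant $\kappa_0$,
$$
|\gamma_0|\le\kappa_0\epsilon,\qquad|\gamma_j-1|\le\kappa_0\epsilon\quad(1\le j<k),\qquad|\gamma_k-1/3|\le\kappa_0\epsilon .
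$$
Define $\theta_k=\gamma_k$ and $\theta_j=\gamma_j-2|\theta_{j+1}|$ for $j<k$. This is a perturbed orbit of the tent map. Let $\mathcal E$ be the event that $0<|\theta_j|\le1$ for all $1\le j\le k$.

**Lemma B.2.** *The event $\mathcal E$ has probability at least $1-\kappa/k$.*

*Proof.* Condition on everything except the displacement, along $e_k$, of the atom of color $1$ on $e_k$. This fixes $\gamma_0,\dots,\gamma_{k-1}$. The difference $\chi_{e_k}$ is affine in the remaining variable, with slope $8/3+O(\sigma)$. So $\theta_k$ is uniform on an interval of length at least $2\epsilon$.

The map $\theta\mapsto1-2|\theta|$ fixes $1/3$. By induction, $|\theta_{k-i}-1/3|\le(2^{i+1}-1)\kappa_0\epsilon$ for $i<k$. Let $r$ be the largest integer with $2^{r+1}\kappa_0\epsilon\le1/4$. For the first $r$ steps the orbit stays in $[1/12,7/12]$, where the recursion is affine. If $r\ge k-1$, we are done.

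Otherwise $\theta_{k-r}$ is uniform on an interval of length at least $2^{r+1}\epsilon>1/(8\kappa_0)$. A map $\theta\mapsto\gamma-2|\theta|$ does not increase the supremum of a density. Hence all later iterates have densities at most $8\kappa_0$, and they are almost surely non-zero. The first iterate outside $[-1,1]$ must satisfy $1<|\theta_j|\le1+\kappa_0\epsilon$. By a union bound, this has probability at most $16\kappa_0^2k\epsilon\le\kappa/k$. ∎

On $\mathcal E$, let $\omega_j$ be the sign of $\theta_j$ and write $g_j=g_j^{\omega_j}$ for $j\ge1$. Note that $|\theta_0|\le3$. Comparing the coefficients of $a_0,\dots,a_k$ gives
$$
\sum_e\chi_e\phi_e=\frac{\lambda\theta_0}2\,\phi_{g_0}+\lambda\sum_{j=1}^k|\theta_j|\,\phi_{g_j}. \tag{8}
$$

**Lemma B.3.** *Suppose that $\mathcal E$ occurs and that $l_{g_0}=u_{g_0}$. If $\mathbf a^\star$ is feasible and $\phi_{g_j}(\mathbf a^\star)=l_{g_j}$ for $1\le j\le k$, then $\pi^{\mathbf a^\star}$ is the unique optimal plan.*

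*Proof.* Let $\pi$ be a plan with total weight $\varepsilon$ outside the edge triples. Put $f_e=l_e+\pi_{t(e)}\geq l_e$. The midpoint atoms of $g_0$ have mass zero, so $f_{g_0}=l_{g_0}$.

The constraints of color $1$ give $\pi_{t'(e)}=u_e-f_e-d_e$ with $d_e\ge0$ and $\sum_ed_e\le\varepsilon$. The constraints at the corners then show that both divergences of $f$ have $\ell^1$-norm at most $2\varepsilon$. Let $\mathbf a$ be given by Lemma B.1. By (7),
$$
c\cdot(\pi-\pi^{\mathbf a^\star})\ge\frac\varepsilon7-\kappa\lambda\varepsilon+\sum_e\chi_e\big(f_e-\phi_e(\mathbf a^\star)\big).
$$
In the sum, replace $f$ by $\phi(\mathbf a)$, apply (8), and replace $\phi(\mathbf a)$ by $f$ again. The total error is $O(k\lambda\varepsilon)=O(\varepsilon/k)$. For large $k$ we obtain
$$
c\cdot(\pi-\pi^{\mathbf a^\star})\ge\frac\varepsilon8+\lambda\sum_{j=1}^k|\theta_j|(f_{g_j}-l_{g_j})\ge0 .
$$
If $\pi$ is optimal, then $\varepsilon=0$, so $f=\phi(\mathbf a)$. Moreover, $\phi_{g_j}(\mathbf a)=l_{g_j}$ for $0\le j\le k$. These equations determine $\mathbf a=\mathbf a^\star$. ∎

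### B.3 Proof of Theorem 3.1

Work on $\mathcal E$. In both parts, the two hypotheses differ only in the choice $l_{g_0}=u_{g_0}=\pm2\alpha$. All bounds not specified below are $l_e=-2$ and $u_e=2$ in block $1$, and $l_e=-2\rho_j$ and $u_e=2\rho_j$ in block $j\ge2$.

*Step 1. Masses for (i).* Let $\rho_j=4^{j-k}$ and $\alpha=4^{-k}/8$, and set $l_{g_j^+}=l_{g_j^-}=-\rho_j/2$. These bounds are deterministic. Define
$$
a_0=\pm\alpha,\qquad a_j=-\omega_j(2a_{j-1}+\rho_j/2).
$$
If $|a_{j-1}|\le\rho_{j-1}$, then $2a_{j-1}+\rho_j/2\in[0,\rho_j]$. So $|a_j|\le\rho_j$ for all $j$. The form on $g_j$ equals $-\rho_j/2$. The form on $g_j^{-\omega_j}$ equals $4a_{j-1}+\rho_j/2\in[-\rho_j/2,3\rho_j/2]$. All other forms in block $j$ are at most $2\rho_j$ in modulus. Hence Lemma B.3 applies.

*Step 2. Masses for (ii).* Let $\rho_j=2^{j-k}$ and $\alpha=2^{-k}/8$, and set $l_{g_j}=0$ for $j\ge1$. This choice depends on the signs $\omega_j$. Define $a_0=\pm\alpha$ and $a_j=-2\omega_ja_{j-1}$. Then $|a_j|=\rho_j/8$, and Lemma B.3 applies again.

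*Step 3. Separation.* In both parts, $M$ is the same under the two hypotheses, and $1\le M\le\kappa$. Divide all masses by $M$ to obtain $b^\pm$. The two values of $a_k$ differ by $2^{k+1}\alpha$. So the weights of the two barycenters at $y_{t(e_k)}$ differ by $2^{k+1}\alpha/M$.

At the lattice positions, the mean of each edge triple lies on its edge, at distance $1/3$ or $2/3$ from an endpoint. After the perturbation, $y_{t(e_k)}$ is therefore at distance at least $1/3$ from all other such means. The surplus at this point must be moved that far or deleted. Thus
$$
\mathrm{KR}^2_{2,C}\big(\beta(b^+),\beta(b^-)\big)\ge\frac{2^{k+1}\alpha}{9M}. \tag{9}
$$

*Step 4. Indistinguishability.* Before normalization, the two mass vectors differ only at the atoms of color $2$ at the endpoints of $g_0$, each by $4\alpha$. Each endpoint also lies on another red edge with bounds $\pm2$ and form $\pm2a_0$. So both atoms have mass at least $1$.

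The $\chi^2$-divergence between the two versions of $\mu^2$ is therefore at most $32\alpha^2$, and so is their Kullback-Leibler divergence. In both parts $32\alpha^2N\le1/2$. By Pinsker's inequality, the probability of any event differs by at most $1/2$ between the hypotheses.

Consequently, under one of the hypotheses, any estimator misses the barycenter by at least half of $\mathrm{KR}_{2,C}(\beta(b^+),\beta(b^-))$ with probability at least $1/4$. Together with (9), this gives
$$
R_N(b^+,b^-)\ge\frac{2^{k+1}\alpha}{144M}.
$$
The right-hand side is at least $2^{-k}/\kappa$ in (i) and at least $1/\kappa$ in (ii). ∎
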